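# Recurrence Path Variationals in Non-Stationary Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study universal dynamic regret over $n$ rounds with exp-concave losses and comparators in $[-1,1]^d$. Baby and Wang (2023) proved the bound $\tilde O(d^2n^{1/5}\mathcal{TV}_1^{2/5}\vee d^2)$, where $\mathcal{TV}_1$ measures the second differences of the comparator in $\ell_1$. Under weaker assumptions, we give a proper learner with regret
$$O\big(d^{2/5}n^{1/5}\mathcal{RV}_1^{2/5}+d\log n\big).$$
Here $\mathcal{RV}_1\le\mathcal{TV}_1$ replaces the second difference by the best second order linear recurrence, chosen in hindsight for each coordinate. For $n\ge d^2$ this bound, capped at $n$, is optimal up to a constant factor. More generally, we determine the minimax regret, without logarithmic gaps, for every recurrence of fixed order whose roots lie on the unit circle. One algorithm attains all these rates without knowing the recurrence. A polynomial-time version attains the displayed bound when the coordinates share a recurrence, which includes the case of $\mathcal{TV}_1$.

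## 1 INTRODUCTION

In round $t\in[n]$ of online convex optimization, a learner plays $x_t\in\mathcal W\subseteq[-1,1]^d$ and is then shown a convex loss $f_t$. Its dynamic regret against $w_1,\dots,w_n\in\mathcal W$ is
$$R_n(w)=\sum_{t=1}^n \big(f_t(x_t)-f_t(w_t)\big).$$
A useful bound must depend on the regularity of $w$. Baby and Wang (2023) measure regularity by $\mathcal{TV}_k(w)=n^k\|D^{k+1}w\|_1$, where $D$ takes consecutive differences. For Lipschitz, smooth and exp-concave losses, their main theorem is
$$R_n(w)=\tilde O\big(d^2n^{1/5}\mathcal{TV}_1(w)^{2/5}\vee d^2\big).\tag{1}$$
They leave the dependence on $d$ open, and they ask whether other structure, such as periodicity, can be exploited.

**Comparators that nearly obey a recurrence.** Let $S$ be the backshift, $(Sy)_t=y_{t-1}$. A *filter* of degree $r\ge1$ is a real polynomial $p(z)=\prod_{l=1}^r(1-\zeta_lz)$ with all $\zeta_l\neq0$. It is a *unit-root filter* if all $|\zeta_l|=1$. For a scalar or vector sequence $y$, put
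$$V_p(y)=\sum_{t=r+1}^n\|(p(S)y)_t\|_1 .$$
With $w[i]$ denoting the $i$th coordinate sequence, define the *recurrence variation*
$$\mathcal{RV}_k(w)=n^k\sum_{i=1}^d\ \inf_{\deg p=k+1}V_p(w[i]).$$
The choice $p=(1-z)^{k+1}$ shows that $\mathcal{RV}_k\le\mathcal{TV}_k$.

**What this buys.** Unit-root filters include the trend and seasonal differencing operators of time series analysis. General filters also describe damped and growing oscillations. For a sinusoid of constant period, $\mathcal{RV}_1=0$, while (1) is linear in $n$. Appendix D gives further examples.

**Central question and summary of results.**

> *What is the optimal regret in terms of $n$, $d$ and $V_p(w)$, and can it be attained without knowing $p$?*

- We improve (1) to $O(d^{2/5}n^{1/5}\mathcal{RV}_1^{2/5}+d\log n)$. For order $k$ the dimension factor is $d^{2k/(2k+3)}$ (Corollary 4).
- For every unit-root filter we give the minimax regret in closed form. It depends on how the roots cluster, and the constants are uniform over filters of a given degree (Corollary 5).
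- For a filter shared by the coordinates and any order $k\ge1$, the bound of Corollary 4 is attainable in polynomial time (Theorem 6).

## 2 RELATED WORK

Baby and Wang (2021) obtained the rate $n^{1/3}\mathcal{TV}_0^{2/3}$ for exp-concave losses. Zhang et al. (2025) rederived this first order rate using continuous exponential weights.

The two closest recent papers use a Euclidean normalization. Wang et al. (2026a) treat differences of every fixed order, with proper decisions and no smoothness. Their rates are optimal in the horizon and the variation up to logarithms. Li et al. (2026) improve the first order dimension factor of that paper from $d^{2/3}$ to $d^{1/3}$, which they show is optimal up to logarithms. Our results concern the $\ell_1$ setting of (1), higher orders, and unknown recurrences.

Signals that nearly satisfy an unknown differential or difference equation were studied under stochastic noise by Goldenshluger and Nemirovski (1997) and Juditsky and Nemirovski (2009). For general convex losses, where $\sqrt n$ regret is unavoidable, Hall and Willett (2013) use families of dynamical models and Zhang et al. (2023) use wavelet and Fourier dictionaries.

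We borrow several techniques.

- The wealth mixture goes back to Cover (1991). Constraints are handled as in Cutkosky and Orabona (2018).
- Multiscale online regression appears in Gaillard and Gerchinovitz (2015) and Liautaud et al. (2025). Data-dependent covering intervals appear in Zhang et al. (2019).
- Spike-and-slab and Laplace priors on multiscale coefficients are standard (Johnstone and Silverman, 2005; Agapiou et al., 2021).
- Wang et al. (2026b) replace the comparator by an unbiased random sequence.
- Li et al. (2026) observe that perturbing a rank-one surrogate costs no dimension factor. Their lower bound, like ours, reveals one coordinate per round.

## 3 THE ALGORITHM

The inputs are $n\ge2$, the set $\mathcal W$, an exp-concavity parameter $\sigma$ and a maximal degree $m$. Throughout, $c$ and $C$ are positive constants that depend only on $m$. Put
$$M=(4n)^{2m},\qquad J=\lfloor\log_2n\rfloor,\qquad \delta_j=\frac{2^{-j/2}}{16m}.$$
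The algorithm runs exponential weights over experts $E$ with predictions $u_t(E)\in\mathbb R^d$ and a prior $\Pi$, both defined below. We write $\bar u$ for the coordinatewise clipping of $u$ to $[-2,2]^d$.

> **Algorithm 1.** In round $t$:
>
> 1. Let $P_t(dE)\propto\exp\big(-\sum_{s<t}L_s(u_s(E))\big)\,\Pi(dE)$ and $\mu_t=\mathbb E_{P_t}\bar u_t(E)$.
> 2. Play a point $x_t\in\mathcal W$ nearest to $\mu_t$ in $\ell_\infty$. Let $\nu_t$ be a subgradient of $\operatorname{dist}_\infty(\cdot,\mathcal W)$ at $\mu_t$.
> 3. Receive $g_t\in\partial f_t(x_t)$ and set $\tilde g_t=\sigma g_t+\nu_t$.
> 4. With $|y|_t=\sum_i|\tilde g_t[i]|\,|y[i]|$, set
> $$L_t(u)=-\log\Big(1+\tfrac1{16}\langle\tilde g_t,\mu_t-\bar u\rangle\Big)+\tfrac18|u-\bar u|_t .$$

**Clocks and cells.** Each coordinate has its own clock,
$$c_t[i]=\sum_{s<t}\Big(\frac{|\tilde g_s[i]|}{4}+\frac1{2d}\Big).$$
Its level-$j$ *cells* are the intervals $I(i,j,b)=\{t\in[n]:\lfloor c_t[i]/2^j\rfloor=b\}$. A cell is *odd* if $b$ is odd.

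The clocks explain the dependence on $d$. All coordinates together have at most $n2^{-j}$ nonempty odd cells at level $j$. Each has gradient mass $O(2^j)$ and length $O(d2^j)$. So the dimension enters the path term only through how far a recurrence must be extrapolated.

**Codes.** A *code* is a list of between $1$ and $m$ factors, each of the form $1-\lambda\xi z$ or $\lambda-\xi z$, where $\lambda\in\{1/M,2/M,\dots,1\}$ and $\xi^{2M}=1$. As a multiset, the list must be invariant under complex conjugation. A code defines two real polynomials: the product $\hat p$ of its factors, and the unit-root filter $\hat q=\prod(1-\xi z)$. There are at most $m(4M^2)^m$ codes.

**Bases.** For a real polynomial $q$ with $q(0)\ne0$, let
$$\mathcal N(q,H)=\{y\in\mathbb R^H:(q(S)y)_t=0\text{ for }\deg q<t\le H\}.$$
This space has dimension at most $\deg q$. Take a matrix whose columns form a basis, choose a full-size square submatrix with largest absolute determinant, and multiply on the right by its inverse. By Cramer's rule the resulting basis $(e^{q,H}_\alpha)_\alpha$ has entries in $[-1,1]$. The coefficients of any $y\in\mathcal N(q,H)$ in this basis are entries of $y$, so they are bounded by $\|y\|_\infty$.

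**Experts.** An expert consists of a code for each coordinate, a level $\ell\in\{0,\dots,J\}$ and coefficients $\theta$. It predicts
$$u_t(E)[i]=\sum_\alpha\theta_{i,\alpha}\,e^{\hat p_i\hat q_i,\,n}_\alpha(t)+\sum_{\substack{0\le j\le J,\ b\text{ odd}\\ t\in I(i,j,b)}}\ \sum_\alpha\theta_{i,j,b,\alpha}\,e_\alpha^{\hat q_i,\,2d2^j}\big(t-\min I(i,j,b)+1\big).$$
This is known before round $t$. We call the $\theta_{i,\alpha}$ *global* coefficients and the $\theta_{i,j,b,\alpha}$, for odd $b<n2^{-j}$, *level-$j$* coefficients.

**Prior.** The $d$ codes and $\ell$ are independent and uniform. Given these, the coefficients are independent. Let $\mathrm{Lap}(s)$ have density proportional to $e^{-|x|/s}$ on $[-M,M]$.

- Global coefficients are uniform on $[-M,M]$.
- At level $j=\ell+k$ with $k\ge0$, the law is $\mathrm{Lap}(2^{mk}\delta_\ell)$.
- At level $j=\ell-k$ with $k\ge1$, a coefficient is drawn from $\mathrm{Lap}(\delta_j)$ with probability $4^{-k}$ and is zero otherwise.

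The *dense prior*, used only for Theorem 6, replaces the last law by $\mathrm{Lap}(\delta_\ell/k^2)$.

## 4 MAIN RESULTS

We make two assumptions.

**B1.** $\mathcal W\subseteq[-1,1]^d$ is nonempty, closed and convex.

**B2.** Each $e^{-\sigma f_t}$ is concave on $\mathcal W$, and the subgradients given to the learner satisfy $\|g\|_1\le1/\sigma$.

The gradient condition is automatic if $f_t$ is $\sigma$-exp-concave on $[-2,2]^d$ (Appendix A.1). Baby and Wang (2023) assume that $f_t$ is $\sigma$-exp-concave, $1$-Lipschitz and $1$-smooth on $[-20,20]^d$. Taking $\mathcal W=[-1,1]^d$, our upper bounds therefore apply in their setting, even with the last two conditions removed.

**Definition 1.** For a filter $p=\prod_l(1-\zeta_lz)$, let $\xi_l=\zeta_l/|\zeta_l|$ and define
$$\Lambda_p(h)=\max_k\prod_{l\ne k}\frac1{|\xi_l-\xi_k|+1/h},\qquad \Psi_p(V)=\inf_{\tau>0}\Big\{\frac n\tau+\sqrt\tau\,\Lambda_p(d\tau)\,V\Big\}.$$

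The function $\Lambda_p$ is continuous and nondecreasing. If $\deg p=r$, then
$$\Lambda_p(h)\le h^{r-1},\qquad\Lambda_p(2h)\le2^{r-1}\Lambda_p(h).\tag{2}$$

The lower bound comes first. Its proof is in Appendix C.

**Proposition 2.** Let $p$ be a unit-root filter of degree $m$, and let $\mathcal W=[-1,1]^d$, $n\ge d$ and $V\ge0$. For every learner, possibly randomized or improper, there are losses that are $\sigma$-exp-concave on $[-20,20]^d$ and a comparator with $V_p(w)\le V$ such that
$$\mathbb E R_n(w)\ge\frac c\sigma\Big(d\log(1+n/d)+\min\{n,\Psi_p(V)\}\Big).$$
If $\sigma\ge1/21$, these losses are also $1$-Lipschitz and $1$-smooth on $[-20,20]^d$.

**Theorem 3.** Under B1 and B2, Algorithm 1 satisfies
$$R_n(w)\le\frac C\sigma\Big(d\log n+\inf_{\tau>0}\Big\{\frac n\tau+\sqrt\tau\sum_{i=1}^d\Lambda_{p_i}(d\tau)\,V_{p_i}(w[i])\Big\}\Big)$$
simultaneously for all $w\in\mathcal W^n$ and all filters $p_1,\dots,p_d$ of degree at most $m$.

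For filters of degree $k+1$, use $\Lambda_{p_i}(d\tau)\le(d\tau)^k$, balance the two terms, and take the infimum over the filters. This gives the following bound, whose case $k=1$ improves (1).

**Corollary 4.** For all $0\le k<m$ and $w\in\mathcal W^n$,
$$R_n(w)\le\frac C\sigma\Big(d^{\frac{2k}{2k+3}}\,n^{\frac1{2k+3}}\,\mathcal{RV}_k(w)^{\frac2{2k+3}}+d\log n\Big).$$

For unit-root filters, Theorem 3 and Proposition 2 match. Appendix A.4 evaluates the common rate.

**Corollary 5.** Let $p$ be a unit-root filter of degree $m$, and let $n\ge\max\{2,d^2\}$ and $V>0$. For losses that are $\sigma$-exp-concave on $[-20,20]^d$ and comparators in $[-1,1]^d$ with $V_p(w)\le V$, the minimax regret is, up to factors depending only on $m$,
$$\frac1\sigma\min\Bigg\{n,\ \ d\log n+\max_{\xi:\,p(\xi)=0}\ \min_{1\le r\le m}\bigg(\frac{d^{2r-2}\,n^{2r-1}\,V^2}{|p^{(r)}(\xi)|^2}\bigg)^{\frac1{2r+1}}\Bigg\}.$$
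A term with $p^{(r)}(\xi)=0$ is read as $+\infty$.

For $p=(1-z)^{k+1}$ this is the rate in Corollary 4, with $\mathcal{TV}_k$ in place of $\mathcal{RV}_k$. So ordinary differencing is the hardest filter of its degree, and not knowing the filter costs only a constant factor.

The next result uses real arithmetic, values and subgradients of each revealed loss, and an oracle for Step 2. For the cube, Step 2 is explicit.

**Theorem 6.** Fix $m$ and assume B1 and B2. There is a proper randomized learner, running in time polynomial in $n$, $d$ and $\log(1/\rho)$, with the following guarantee. With probability at least $1-\rho$, for all $w\in\mathcal W^n$ and all filters $p$ of degree at most $m$:

(a) $\sigma R_n(w)\le C\big(d\log n+\Psi_p(V_p(w))\log^2n\big)$.

(b) If $2\le r\le m$ and $\Lambda_p(h)\le Ah^{r-1}$ for all $h\ge1$, then
$$\sigma R_n(w)\le C\Big(d\log n+\big(d^{2r-2}n^{2r-1}A^2V_p(w)^2\big)^{\frac1{2r+1}}\Big).$$

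By (2), part (b) applies with $A=1$ and $r=\deg p$ whenever $\deg p\ge2$. In particular, regret $O(d^{2/5}n^{1/5}\mathcal{TV}_1^{2/5}+d\log n)$ is attainable in polynomial time.

**Remark 7 (an earlier lower bound).** Baby and Wang (2023) state a lower bound $\Omega(d^{3/5}n^{1/5}C_n^{2/5})$ for $\mathcal{TV}_1\le C_n$. For fixed $\sigma$, its dimension factor cannot be correct. At $C_n=1$ and $n=d^4$ it gives $d^{7/5}$, whereas Corollary 4 gives $O(d^{6/5})$. Their construction sums $d$ squared losses in each round, so its Lipschitz and exp-concavity constants deteriorate with $d$. Proposition 2 shows that the correct factor under their assumptions is $d^{2/5}$. For a fixed $\sigma<1/21$, use the losses built for $\sigma=1/21$.

### 4.1 Proof Summary of Theorem 3

By B2, each round contributes at most $2/\sigma$ to the regret. We may therefore assume $d\le n$, $n>2m$ and $\tau\ge1$.

Fix a realized run of the algorithm, a comparator $w$ and filters $p_1,\dots,p_d$. All objects chosen below may depend on the whole run. Set
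$$B_j=\sum_i\Lambda_{p_i}(d2^j)\big(V_{p_i}(w[i])+n/M\big),\qquad 0\le j\le J.$$
By (2) and $d2^j\le n^2$,
$$B_j\le B_{j+1}\le2^{m-1}B_j,\qquad B_j\le\sum_i\Lambda_{p_i}(d2^j)V_{p_i}(w[i])+\frac dn.\tag{3}$$
The following three lemmas are proved in Appendix A.

**Lemma 8 (regret decomposition).** Let $Q$ be a distribution on experts and let $\Delta_1,\dots,\Delta_n\in\mathbb R^d$. Suppose that under $Q$ each $N_t=u_t(E)+\Delta_t-w_t$ has mean zero and lies in $[-1,1]^d$. Then
$$\sigma R_n(w)\le\underbrace{16\,\mathrm{KL}(Q\|\Pi)}_{T_1}+\underbrace{\tfrac1{16}\sum_t\mathbb E_Q\langle\tilde g_t,N_t\rangle^2}_{T_2}+\underbrace{2\sum_t|\Delta_t|_t}_{T_3}.$$

**Lemma 9 (representation).** There are codes, the $i$th depending only on $p_i$, and coefficients $\theta^*$ with $\|\theta^*\|_\infty\le M-1$, such that:

1. The level-$j$ coefficients have total $\ell_1$ norm at most $CB_j$.
2. If $u_t^*$ is the resulting prediction and $\Delta_t=w_t-u_t^*$, then $T_3\le CB_0$.

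**Lemma 10 (randomization).** For these $\Delta_t$ and every $\ell\in\{0,\dots,J\}$, there is a $Q$ that satisfies the hypothesis of Lemma 8 and has
$$T_1+T_2\le C\big(d\log n+n2^{-\ell}+2^{\ell/2}B_\ell\big).$$
For the dense prior, the same holds with $B_\ell$ replaced by $\sum_{k=0}^\ell(1+k)^2B_{\ell-k}$. In both cases $Q$ is supported on experts with the codes of Lemma 9 and level $\ell$.

To finish, take $\ell=\min\{J,\lfloor\log_2\tau\rfloor\}$. Then $n2^{-\ell}\le2+2n/\tau$, and (3) gives
$$B_0\le2^{\ell/2}B_\ell\le\sqrt\tau\sum_i\Lambda_{p_i}(d\tau)V_{p_i}(w[i])+d .$$
Combining the three lemmas proves Theorem 3. ∎

## 5 CONCLUSION

We obtained the minimax dynamic regret for second order $\ell_1$ variation, jointly in the horizon and the dimension, as one case of a formula valid for all unit-root filters.

Three questions remain. For filters with roots off the unit circle we prove only an upper bound. Our polynomial-time learner has a large running time, needs a filter shared by the coordinates, and loses a factor $\log^2n$ outside case (b). Finally, B2 bounds gradients in $\ell_1$, so our results do not subsume Euclidean results on general domains.

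## A Analysis

### A.1 Proof of Lemma 8

Let $f$ be $\sigma$-exp-concave on a convex set containing $x$ and $y$, and let $g\in\partial f(x)$. For $0<s\le1$, concavity of $e^{-\sigma f}$ and the subgradient inequality give
$$e^{-\sigma f(y)}-e^{-\sigma f(x)}\le\frac{e^{-\sigma f(x+s(y-x))}-e^{-\sigma f(x)}}s\le e^{-\sigma f(x)}\,\frac{e^{\sigma s\langle g,x-y\rangle}-1}s .$$
Letting $s\to0$, we obtain
$$0<e^{\sigma(f(x)-f(y))}\le1+\sigma\langle g,x-y\rangle.\tag{4}$$
If the set contains $[-2,2]^d$ and $x\in[-1,1]^d$, the choice $y=x+\operatorname{sign}(g)$ gives $\sigma\|g\|_1<1$. This proves the claim made after B2.

**Passing to $\tilde g_t$.** We have $\|\nu_t\|_1\le1$, so $\|\tilde g_t\|_1\le2$. The subgradient inequality for the distance gives
$$\langle\nu_t,\mu_t-w_t\rangle\ge\|\mu_t-x_t\|_\infty\ge\sigma\langle g_t,x_t-\mu_t\rangle.$$
Hence $r_t:=\langle\tilde g_t,\mu_t-w_t\rangle$ satisfies $-1<\sigma\langle g_t,x_t-w_t\rangle\le r_t\le6$.

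On $(-1,6]$ we have $\log(1+r)\le r-r^2/16$. Indeed, the right side minus the left vanishes at $0$, and its derivative $r(\frac1{1+r}-\frac18)$ has the sign of $r$. With (4), this gives
$$\sigma R_n(w)\le\sum_t\big(r_t-r_t^2/16\big).\tag{5}$$

**The surrogate loss.** On $[-2,2]^d$, the argument of the logarithm in $L_t$ lies in $[\frac12,\frac32]$. So on this box $L_t$ is convex and $\frac18$-Lipschitz for $|\cdot|_t$. For $y$ in the box, $|u-y|_t=|u-\bar u|_t+|\bar u-y|_t$. It follows that
$$L_t(u)=\min_{y\in[-2,2]^d}\big\{L_t(y)+\tfrac18|u-y|_t\big\}.$$
Thus $L_t$ is convex and $\frac18$-Lipschitz for $|\cdot|_t$ on all of $\mathbb R^d$.

**The potential.** By the definition of $\mu_t$,
$$\mathbb E_{P_t}e^{-L_t(u_t)}\le1+\tfrac1{16}\langle\tilde g_t,\mu_t-\mathbb E_{P_t}\bar u_t\rangle=1.\tag{6}$$
Multiplying over $t$ gives $\mathbb E_\Pi\exp(-\sum_tL_t(u_t))\le1$. The Gibbs variational inequality and the Lipschitz property then yield
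$$0\le\mathrm{KL}(Q\|\Pi)+\sum_t\mathbb E_QL_t(w_t+N_t)+\tfrac18\sum_t|\Delta_t|_t .$$
The point $w_t+N_t$ lies in $[-2,2]^d$. Since $-\log(1+y)\le-y+y^2$ for $|y|\le\frac12$ and $\mathbb E_QN_t=0$,
$$\mathbb E_QL_t(w_t+N_t)\le-\frac{r_t}{16}+\frac{r_t^2+\mathbb E_Q\langle\tilde g_t,N_t\rangle^2}{256}.$$
Substitute this, multiply by $16$ and apply (5). ∎

### A.2 Proof of Lemma 9

In each round, every clock advances by at least $1/(2d)$, and all clocks together advance by at most $1$. Between the first and last rounds of a level-$j$ cell $I$ of coordinate $i$, that clock advances by less than $2^j$. Therefore
$$|I|\le2d2^j,\qquad\sum_{t\in I}|\tilde g_t[i]|\le8\cdot2^j,\qquad\sum_{t\in I}\tilde g_t[i]^2\le16\cdot2^j.\tag{7}$$
An odd cell has $b\ge1$, so
$$\#\{\text{nonempty odd level-}j\text{ cells}\}\le\sum_ic_n[i]\,2^{-j}\le n2^{-j}.\tag{8}$$

The *impulse response* $a$ of a filter $q$ is defined by $1/q(z)=\sum_{u\ge0}a(u)z^u$, with $a(u)=0$ for $u<0$. The sequence $q(S)a$ equals $1$ at $u=0$ and vanishes elsewhere.

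**Lemma 11 (impulse response).** Let $q$ be a unit-root filter of degree $r\le m$. Then $|a(u)|\le(u+1)^{m-1}$ for $u\ge0$. Moreover, $|a(u)|\le C\Lambda_q(h)$ whenever $h\ge1$ and $0\le u\le4h$.

*Proof.* The coefficient $a(u)$ is a sum of at most $(u+1)^{r-1}$ numbers of modulus one. This gives the first bound.

Let $\Gamma$ be the positively oriented boundary of the union of the discs of radius $1/h$ about the $\xi_l$. Expanding the integrand at infinity shows that
$$a(u)=\frac1{2\pi\mathrm i}\int_\Gamma\frac{z^{u+r-1}}{\prod_l(z-\xi_l)}\,dz .$$
Each $z\in\Gamma$ has $|z-\xi_k|=1/h$ for some $k$, and $|z-\xi_l|\ge1/h$ for all $l$. Hence $|\xi_l-\xi_k|+1/h\le3|z-\xi_l|$. Also $|z|^{u+r-1}\le e^42^{r-1}$. The integrand is thus at most $e^46^{r-1}h\Lambda_q(h)$ in modulus, and $\Gamma$ has length at most $2\pi r/h$. ∎

**Lemma 12 (reduction to unit roots).** Every filter $p$ of degree $r\le m$ has a code with $\Lambda_{\hat q}(h)\le3^m\Lambda_p(h)$ for $h\le n^2$ and the following property. If $a$ is the impulse response of $\hat q$, then each $y\in[-1,1]^n$ can be written as
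$$y_t=y^0_t+\sum_{s=1}^ta(t-s)\,\epsilon_s,\qquad y^0\in\mathcal N(\hat p\hat q,n),$$
where $\|\epsilon\|_1\le4^mn$ and $\|\epsilon\|_1\le C(V_p(y)+n/M)$.

*Proof.* If $|\zeta|\le1$, write $1-\zeta z=1-\lambda\xi z$ with $\lambda=|\zeta|$. Otherwise write it as $|\zeta|(\lambda-\xi z)$ with $\lambda=1/|\zeta|$. Thus $p=\kappa p_0$, where $\kappa\ge1$ and $p_0$ is a product of factors of the two allowed forms.

Round each $\lambda$ up to a multiple of $1/M$. Round each $\arg\xi\in(-\pi,\pi]$ toward zero to a multiple of $\pi/M$. This preserves conjugate symmetry, so it produces a code. Each $\xi$ moves by at most $\pi/M\le1/h$, which gives the bound on $\Lambda_{\hat q}$.

In the $\ell_1$ norm of coefficients, each factor has norm at most $2$ and moves by at most $5/M$. So $\|\hat p-p_0\|_1\le C/M$. Let $y'_t=(\hat p(S)y)_t$ for $r<t\le n$, and let $y'_t=0$ at all other integers. Then $\|y'\|_1\le2^mn$ and $\|y'\|_1\le V_p(y)+Cn/M$.

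For each factor $F$ of the code, with parameters $(\lambda,\xi)$, set $G_F=1$ if $\lambda=1$. Otherwise set
$$G_F(z)=1-(1-\lambda)\sum_{u\ge0}\lambda^u(\xi z)^{\pm(u+1)},$$
with the plus sign if $F=1-\lambda\xi z$ and the minus sign if $F=\lambda-\xi z$. Summing the geometric series gives $FG_F=1-\xi z$ and $\|G_F\|_1\le2$.

Let $\epsilon=\prod_FG_F(S)\,y'\in\ell_1(\mathbb Z)$. This sequence is real by conjugate symmetry. It satisfies $\|\epsilon\|_1\le2^m\|y'\|_1$ and $\hat p(S)\epsilon=\hat q(S)y'$.

Finally, put $y''_t=\sum_{s=1}^ta(t-s)\epsilon_s$, so that $(\hat q(S)y'')_t=\epsilon_t$ for $t\ge1$. At all times $2r<t\le n$,
$$\hat p(S)\hat q(S)y''=\hat p(S)\epsilon=\hat q(S)y'=\hat q(S)\hat p(S)y .$$
Hence $y^0=y-y''$ lies in $\mathcal N(\hat p\hat q,n)$. ∎

*Proof of Lemma 9.* Fix a coordinate $i$ and apply Lemma 12 to $p_i$ and $y=w[i]$. Take the global coefficients to be those of $y^0$.

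For a nonempty odd cell $I=I(i,j,b)$, let $I^-=I(i,j,b-1)$ and define
$$y^I_u=\sum_{s\in I^-}a(\min I+u-1-s)\,\epsilon_s,\qquad1\le u\le2d2^j .$$
By (7), all arguments of $a$ here lie in $[1,4d2^j-1]$. Therefore $y^I\in\mathcal N(\hat q_i,2d2^j)$, and Lemmas 11 and 12 give
$$\|y^I\|_\infty\le C\Lambda_{p_i}(d2^j)\sum_{s\in I^-}|\epsilon_s|.$$
Assign to $I$ the coefficients of $y^I$, and assign zero to empty cells. At a fixed level the cells $I^-$ are disjoint. Summing over cells and coordinates proves claim 1.

The first bound of Lemma 11 gives $\|y^0\|_\infty\le1+(4n)^m$ and $\|y^I\|_\infty\le4^mn(4n^2)^{m-1}$. Both are at most $M-1$.

Now let $s\le t$ lie in different level-$0$ cells. All clock values are below $2^{J+1}$. So there is exactly one $j\le J$ such that $s$ and $t$ share a level-$(j+1)$ cell but not a level-$j$ cell. This condition says precisely that the level-$j$ cell $I$ of $t$ is odd and $s\in I^-$. Thus $u^*_t[i]$ contains the term $a(t-s)\epsilon_s$ exactly once.

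Consequently, if $I$ is the level-$0$ cell of $t$,
$$|\Delta_t[i]|=\Big|\sum_{s\in I,\ s\le t}a(t-s)\epsilon_s\Big|\le C\Lambda_{p_i}(d)\sum_{s\in I}|\epsilon_s|.$$
Multiply by $|\tilde g_t[i]|$, sum over $t\in I$ using (7), and then sum over cells and coordinates. This proves claim 2. ∎

### A.3 Proof of Lemma 10

Let $Q$ fix the codes of Lemma 9 and the level $\ell$. This costs at most $Cd\log n$ in relative entropy. Under $Q$ the coefficients are independent. Those of empty cells keep their prior law, so they cost nothing and affect no prediction.

Each global coefficient is uniform within $1/(4mn)$ of its value in $\theta^*$. There are at most $2md$ of them, and each has relative entropy $\log(4mnM)$. Together they contribute at most $Cd\log n$ to $T_1$ and at most $1$ to $T_2$.

Each remaining level-$j$ coefficient will have mean equal to its value $\vartheta$ in $\theta^*$, and will lie within $2\delta_j$ of $\vartheta$. Then $\mathbb E_QN_t=0$ and
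$$\|N_t\|_\infty\le\frac1{2n}+2m\sum_{j\ge0}\delta_j\le1,$$
as Lemma 8 requires.

Define the *price* of such a coefficient to be its relative entropy plus $2^j$ times its variance. By independence and (7), it suffices to bound the total price. By (8), level $j$ has at most $mn2^{-j}$ of these coefficients.

Let $U(\vartheta,s,\delta)$ have density proportional to $e^{-|x-\vartheta|/s}$ on $[\vartheta-\delta,\vartheta+\delta]$. Its mean is $\vartheta$ and its variance is at most $\delta^2$. If $|\vartheta|+\delta\le M$, a pointwise bound on the ratio of densities gives
$$\mathrm{KL}\big(U(\vartheta,s,\delta)\,\|\,\mathrm{Lap}(s)\big)\le\frac{|\vartheta|}s+\phi(\delta/s),\qquad\phi(x)=-\log(1-e^{-x}).\tag{9}$$
We use $\phi(x)\le\log(1+1/x)$ for $x>0$ and $\phi(x)\le2e^{-x}$ for $x\ge1$.

**Coarse levels, $j=\ell+k$.** Use $U(\vartheta,2^{mk}\delta_\ell,\delta_j)$. By (9), the price is at most $|\vartheta|/(2^{mk}\delta_\ell)+C(1+k)$. Since $B_j\le2^{(m-1)k}B_\ell$, the total for this level is at most
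$$C(1+k)2^{-k}\big(2^{\ell/2}B_\ell+n2^{-\ell}\big).$$

**Fine levels, $j=\ell-k$.** Let $\beta=\min\{1,|\vartheta|/\delta_j\}$. With probability $\beta$ draw from $U(\vartheta/\beta,\delta_j,\delta_j)$, and otherwise take zero. The mean is $\vartheta$ and the deviation is at most $2\delta_j$.

The variance is at most $2\delta_j|\vartheta|$: it is at most $\delta_j^2$ if $\beta=1$, and at most $2\beta\delta_j^2$ otherwise. By the chain rule and (9), the relative entropy is at most
$$-\log(1-4^{-k})+\beta\big(k\log4+\phi(1)\big)+\frac{|\vartheta|}{\delta_j}\le2\cdot4^{-k}+(2k+2)\frac{|\vartheta|}{\delta_j}.$$
The price is therefore at most $2\cdot4^{-k}+Ck2^{j/2}|\vartheta|$. Since $B_j\le B_\ell$, the total for this level is at most
$$C\big(2^{-k}\,n2^{-\ell}+k2^{-k/2}\,2^{\ell/2}B_\ell\big).$$

**Fine levels with the dense prior.** Use $U(\vartheta,\delta_\ell/k^2,\delta_\ell/k)$. The price is at most $k^2|\vartheta|/\delta_\ell+2e^{-k}+2^{-k}k^{-2}$. The total for this level is at most
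$$Ck^22^{\ell/2}B_{\ell-k}+C\big((2/e)^k+k^{-2}\big)n2^{-\ell}.$$

Summing over $k$ proves both bounds. ∎

### A.4 Proof of Corollary 5

For $n\ge d^2$ we have $\log(1+n/d)\ge\frac12\log n$. By Proposition 2, Theorem 3 and the bound $R_n\le2n/\sigma$, it only remains to evaluate $\Psi_p(V)$.

Since $p$ is a real unit-root filter, $p(z)=\pm\prod_l(z-\xi_l)$. Taylor's formula at $\xi_k$ gives
$$\prod_{l\ne k}\Big(\xi_k-\xi_l+\frac zh\Big)=\pm\sum_{r=1}^m\frac{p^{(r)}(\xi_k)}{r!\,h^{r-1}}\,z^{r-1}.$$
The $\ell_1$ norm of the coefficients is at most $\prod_{l\ne k}(|\xi_k-\xi_l|+1/h)$. It is at least the maximum modulus on the unit circle. By Jensen's formula, that maximum is at least $\prod_{l\ne k}\max\{|\xi_k-\xi_l|,1/h\}$. Hence, up to factors depending only on $m$,
$$\Lambda_p(h)\asymp\max_k\min_{1\le r\le m}\frac{h^{r-1}}{|p^{(r)}(\xi_k)|}.$$

Let $\varphi$ be continuous and strictly increasing from $0$ to $\infty$, and let $\tau_\varphi$ solve $\varphi(\tau)=n/\tau$. Then
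$$n/\tau_\varphi\le\inf_{\tau>0}\{n/\tau+\varphi(\tau)\}\le2n/\tau_\varphi .\tag{10}$$
The map $\varphi\mapsto n/\tau_\varphi$ commutes with finite maxima and minima. For $\varphi(\tau)=\sqrt\tau(d\tau)^{r-1}V/|p^{(r)}(\xi_k)|$, its value is the corresponding term of Corollary 5. ∎

## B Proof of Theorem 6

As before, assume $d\le n$ and $n>2m$. For each pair consisting of one code and one level $\ell$, run a separate copy of Algorithm 1. This copy uses that code in every coordinate and the dense prior with that level. There are $K=n^{O(m^2)}$ copies.

Average their decisions with weights proportional to $\exp(-\sigma\times\text{cumulative loss})$. For $\sigma$-exp-concave losses, the total loss of the average exceeds that of any copy by at most $\sigma^{-1}\log K$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3).

**Computation.** We use the following result (Applegate and Kannan, 1991; Lovász and Vempala, 2007). Given an evaluation oracle for a convex $G$-Lipschitz function $F$ on $[-M,M]^N$, one can sample within total variation distance $\varepsilon$ of the density proportional to $e^{-F}$, in time polynomial in $N$, $M$, $G$ and $1/\varepsilon$.

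In each copy there are $O(mdn)$ coefficients, $u_s$ is linear in them, and $L_s$ is convex and Lipschitz by Appendix A.1. So $P_t$ has the required form, with $G$ polynomial in $n$. The bases can be found by exhaustive search in time $n^{O(m)}$.

Take $\varepsilon=1/(8n)$, and replace $\mu_t$ by the average of $\bar u_t$ over $O(n^2\log(Kdn/\rho))$ independent samples. This average lies in $[-2,2]^d$. By Hoeffding's inequality and a union bound, with probability at least $1-\rho$ it is within $1/n$ of $\mathbb E_{P_t}\bar u_t$ in $\ell_\infty$, for all rounds and all copies. On this event the right side of (6) becomes $1+1/(8n)$. This adds at most $2$ to the bound in Lemma 8.

**Regret.** Given $p$ and $\tau\ge1$, consider the copy with the code of $p$ and with $\ell$ as in Section 4.1. Lemmas 8–10 and (3) give
$$\sigma R_n(w)\le C\Big(d\log n+\frac n\tau+\sqrt\tau\,V_p(w)\sum_{k=0}^\ell(1+k)^2\Lambda_p(d2^{\ell-k})\Big).$$
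Here the terms $d/n$ from (3) contribute at most $(J+1)^3d/\sqrt n\le Cd$. Values $\tau<1$ are covered by the bound $\sigma R_n\le2n$.

For (a), the sum is at most $(J+1)^3\Lambda_p(d\tau)$. For $\kappa\ge1$, replacing $\tau$ by $\kappa^{-2/3}\tau$ shows that $\Psi_p(\kappa V)\le\kappa^{2/3}\Psi_p(V)$. Take $\kappa=(J+1)^3$.

For (b), the sum is at most $A(d\tau)^{r-1}\sum_k(1+k)^22^{-k}\le CA(d\tau)^{r-1}$. Balancing the two terms in $\tau$ finishes the proof. ∎

## C Proof of Proposition 2

Let $i_t$ cycle through $1,\dots,d$, and let $\mathcal T_i=\{t\in[n]:i_t=i\}$. We use the losses
$$f_t(x)=\gamma\,(x[i_t]-y_t)^2,\qquad y_t\in\{-1,1\},\qquad\gamma=\frac1{882\sigma}.$$
On $[-20,20]^d$, the first derivative in the active coordinate is at most $42\gamma$ in absolute value. The second derivative is $2\gamma=\sigma(42\gamma)^2$. So the losses are $\sigma$-exp-concave, and they are $1$-Lipschitz and $1$-smooth when $\sigma\ge1/21$.

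We give one random instance for each term of the bound. The larger term is at least half the sum, and some realization does at least as well for the adversary as the average.

**The static term.** For each $i$, let $\psi^i_t$ be the real or the imaginary part of $\xi_1^t$, chosen so that
$$K_i:=\sum_{t\in\mathcal T_i}(\psi_t^i)^2\ge|\mathcal T_i|/2\ge n/(4d).$$
Draw independent $\vartheta_i$ with density $2\cos^2(\pi\vartheta)$ on $[-\frac12,\frac12]$, and put $w_t[i]=\vartheta_i\psi^i_t$. Then $V_p(w)=0$. Given $w$, let the $y_t$ be independent with means $w_t[i_t]$. The expected regret in a round $t\in\mathcal T_i$ is $\gamma\,\mathbb E(x_t[i]-\vartheta_i\psi_t^i)^2$.

The van Trees inequality (Gill and Levit, 1995) says that, for a smooth prior vanishing at its endpoints, the Bayes squared error of any estimator is at least $1/(\mathcal I_0+\mathbb E\mathcal I)$. Here $\mathcal I_0$ and $\mathcal I$ are the Fisher informations of the prior and of the data. In our case $\mathcal I_0=4\pi^2$. A round $s\in\mathcal T_i$ contributes at most $\frac43(\psi_s^i)^2$ to $\mathcal I$, and other rounds contribute nothing. So coordinate $i$ contributes expected regret at least
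$$\gamma\sum_{t\in\mathcal T_i}\frac{(\psi^i_t)^2}{4\pi^2+\frac43\sum_{s\in\mathcal T_i,\,s<t}(\psi^i_s)^2}\ge\frac{3\gamma}4\log\Big(1+\frac{K_i}{3\pi^2}\Big)\ge c\gamma\log(1+n/d).$$
Summing over $i$ gives the first term.

**The path term.** We may assume $V>0$. Let $\tau_*$ solve $n/\tau=\sqrt\tau\Lambda_p(d\tau)V$. Let $\tau$ be the least multiple of $2m$ with $\tau\ge\tau_*$. By (10),
$$n/\tau\ge c\min\{n,\Psi_p(V)\},$$
so it suffices to force regret $c\gamma n/\tau$. If $d\tau>n$, the static instance already does this. Assume then that $h:=d\tau\le n$, and let $H=h/(2m)$, which is a multiple of $d$.

Let $\chi$ be the uniform probability vector on $\{0,\dots,H-1\}$. Let $b$ be the convolution of the indicator of $[1,(m+1)H]$ with $m-1$ copies of $\chi$. Then $0\le b\le1$, the support of $b$ lies in $[1,h]$, and $b=1$ on $[(m-1)H+1,(m+1)H]$.

Let $k$ attain the maximum in $\Lambda_p(h)$. We have
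$$p(S)\big(\xi_k^tb_t\big)=\xi_k^t\Big(\prod_l\big(1-(\xi_l/\xi_k)S\big)\,b\Big)_t .$$
Apply the factor with $l=k$ to the indicator, which gives $\ell_1$ norm $2$. Apply each other factor to its own copy of $\chi$, which gives norm at most $|\xi_l-\xi_k|+2/H$. By Young's inequality,
$$\big\|p(S)(\xi_k^tb_t)\big\|_{\ell_1(\mathbb Z)}\le\frac{C_1}{\Lambda_p(h)},\qquad C_1=2(4m)^{m-1}.\tag{11}$$

Divide the first $h\lfloor n/h\rfloor$ rounds into blocks of length $h$. There are between $n/(2\tau)$ and $n/\tau$ pairs consisting of a block and a coordinate $i$. For each pair, translate $\xi_k^tb_t$ to the block and let $\psi$ be its real or imaginary part. The block contains $\tau$ rounds of $\mathcal T_i$, and at least $\tau/m$ of them have $b=1$. We can therefore choose the part so that $K_\psi=\sum_{t\in\mathcal T_i}\psi_t^2$ lies in $[\tau/(2m),\tau]$. Since $p$ is real, (11) also holds for $\psi$.

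Let the $y_t$ be independent uniform signs. Every learner has expected loss at least $\gamma$ per round. On each pair, set
$$w_t[i]=\alpha\,\psi_t\operatorname{sign}\Big(\sum_{s\in\mathcal T_i}y_s\psi_s\Big),\qquad\alpha=\frac1{C_1\sqrt\tau},$$
and set $w_t=0$ after the last block. This comparator lies in the cube. By (11) and $\tau\ge\tau_*$,
$$V_p(w)\le\frac n\tau\cdot\frac{\alpha C_1}{\Lambda_p(d\tau)}=\frac n{\tau^{3/2}\Lambda_p(d\tau)}\le V .$$

The sum $\sum_{s\in\mathcal T_i}y_s\psi_s$ has second moment $K_\psi$ and fourth moment at most $3K_\psi^2$. By Hölder's inequality, its mean absolute value is at least $\sqrt{K_\psi/3}$. Since $1/(C_1\sqrt{2m})\le\alpha\sqrt{K_\psi}\le\frac12$, each pair contributes expected regret at least
$$\gamma\Big(2\alpha\sqrt{K_\psi/3}-\alpha^2K_\psi\Big)\ge\frac{\gamma}{2C_1\sqrt{2m}} .$$
Summing over the pairs gives $c\gamma n/\tau$. ∎

## D Examples

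In both examples $\sigma$ is constant and the frequencies are unknown numbers in $[\pi/3,2\pi/3]$.

**Example 13 (modulated oscillations).** Let $w_t[i]=A_t[i]\cos(\omega_it+\varphi_i)$ with $|A_t[i]|\le1$. Take $p_i=1-2z\cos\omega_i+z^2$. Then $\Lambda_{p_i}\le1$ and $V_{p_i}(w[i])\le2\,\mathcal{TV}_0(A[i])$. Theorem 3 gives regret
$$O\big(n^{1/3}\mathcal{TV}_0(A)^{2/3}+d\log n\big),$$
although each coordinate has its own frequency.

**Example 14 (trend plus season).** Let $w_t[i]=v_t[i]+\frac12\cos(\omega t+\varphi_i)$ with $|v_t[i]|\le\frac12$. Take $p=(1-z)^2(1-2z\cos\omega+z^2)$. Distinct roots of $p$ are at distance at least $1$, so $\Lambda_p(h)\le h$ for $h\ge1$. Also $V_p(w)\le4\|D^2v\|_1$. Theorem 6(b) gives, in polynomial time, regret
$$O\big(d^{2/5}n^{1/5}\mathcal{TV}_1(v)^{2/5}+d\log n\big).$$
This is the optimal rate for the trend alone. In contrast, even when $v=0$, the norm $\|D^{k+1}w\|_1$ is of order $dn$ for each fixed $k$. So (1) and its higher order analogues give no sublinear bound on this comparator.
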